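\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem*{assum}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Pure strategy equilibria under relative diffuseness:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of He and Sun's theorem that a game with incomplete information has a pure strategy equilibrium under their ``relative diffuseness'' assumption. The game has finitely many players, independent types and compact metric action spaces. Each payoff depends on the action profile and the player's own type, is continuous in actions, and is integrably bounded. We code actions by binary sequences and describe a pure strategy by the conditional probabilities of its initial digits. These descriptions form a compact convex set, and existence follows from Nash's theorem for finite games. The proof uses no correspondences, no spaces of measures and no auxiliary randomization device. The same construction gives He and Sun's purification theorem for these games.

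\smallskip
\textbf{JEL classification}: C62; C72; D82

\smallskip
\textbf{Keywords}: Game with incomplete information; Pure strategy equilibrium; Nowhere equivalence; Realization plan; Purification
\end{abstract}

\newpage
\tableofcontents
\newpage
\setlength{\parskip}{4pt}

\section{Introduction}\label{sec-intro}

In the games with incomplete information of \cite{Harsanyi}, private information can often take the place of randomization. With finitely many actions, independent atomless types and private values, an equilibrium in pure strategies exists; see \cite{RR} and \cite{MW}. With a continuum of actions it need not exist, as \cite{KRS} showed. \cite{HS} recovered existence for compact metric action spaces by assuming ``relative diffuseness'': on every event of positive probability, a player observes more than what matters for her payoff.\footnote{Our references to their theorems and assumptions follow the preprint of July 2013.}

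We know of two routes to this theorem. He and Sun's direct proof applies the Fan--Glicksberg theorem to the distributions of best responses. Most of its work lies in the regularity properties of distributions of correspondences, which are proved in \cite{HYS}. The second route, which they also describe, starts from a mixed strategy equilibrium (\citealp{MW}; \citealp{Balder}) and purifies it by Lemma~4.4(iii) of \cite{HK}. The shortest purification arguments known to us find a payoff-irrelevant randomization device inside a player's information and use it to carry out her mixed strategy. This is the method of \cite{GP}; see \citet[Section~5.1]{Otsuka} for a version under the present assumption.

The purpose of this paper is to give a proof that needs neither body of theory. We write an action as an infinite sequence of binary digits. For a pure strategy and a finite word $w$, let $p(w)$ be the probability, given the payoff-relevant information, that the action begins with $w$. Then
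$$p(\varnothing)=1,\qquad 0\le p(w)\le 1,\qquad p(w)=p(w0)+p(w1).$$
Conversely, every solution of this linear system comes from a pure strategy, which can be built one digit at a time. The solutions, which we call plans, form a compact convex set. Truncating the digits shows that expected payoffs are continuous functions of the plans, affine in each. Nash's theorem for finite games and compactness then give an equilibrium.

The ingredients have precedents. The splitting lemma that produces each digit goes back to \cite{Maharam}; see \citet[331B]{Fremlin}. We prove it by the usual halving and exhaustion, as in \citet[Lemmas~1 and~2]{Delbaen}, with the halving read off directly from the assumption. The realization of plans is in substance the Cantor space case of Hoover and Keisler's lemma, and for $p(w)=2^{-|w|}$ its proof is the familiar dyadic construction of a uniform random variable \citep[Lemma~3]{Delbaen}. The linear system is a conditional version of the one for realization plans in the sequence form of an extensive game \citep{vS}. Reduction to finitely many deviations is also a standard device; compare \cite{Reny}. Our contribution is the observation that working with plans throughout makes both the theory of mixed equilibria and the theory of correspondences unnecessary.

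Sections~\ref{sec-gii} and~\ref{sec-rd} give the model and the assumptions. Section~\ref{sec-exist} states the existence theorem and compares the proofs. Section~\ref{sec-puri} treats purification, and Section~\ref{sec-conclusion} comments on correlated types. Complete proofs, including those of the splitting and realization lemmas, are in Section~\ref{sec-appen}.

\section{Games with incomplete information}\label{sec-gii}

A game $\Gamma$ is specified by the following data.
\begin{itemize}
\item A finite set of players $I=\{1,\ldots,n\}$.
\item A nonempty compact metric action space $A_i$ for each player. We write $A=\prod_i A_i$, and $\cB(A)$ for its Borel $\sigma$-algebra.
\item A measurable space of types $(T_i,\cT_i)$ for each player, with a sub-$\sigma$-algebra $\cF_i\subseteq\cT_i$ of payoff-relevant events. We write $T=\prod_iT_i$.
\item A payoff function $u_i\colon A\times T_i\to\bR$ for each player.
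\item A prior probability $\lambda$ on $(T,\otimes_i\cT_i)$, with marginals $\lambda_i$.
\end{itemize}

The first assumption below is (P$'$) of \cite{HS}, without the requirement that $\cF_i$ be countably generated.

\begin{assum}[P$^*$]
For every $i\in I$:
\begin{enumerate}[(1)]
\item $u_i$ is $\cB(A)\otimes\cF_i$-measurable;
\item $a\mapsto u_i(a,t_i)$ is continuous for every $t_i$;
\item $|u_i(a,t_i)|\le h_i(t_i)$ for all $(a,t_i)$, for some $\lambda_i$-integrable function $h_i$.
\end{enumerate}
\end{assum}

\begin{assum}[I]
Types are independent: $\lambda=\otimes_i\lambda_i$.
\end{assum}

A pure strategy of player $i$ is a $\cT_i$-measurable map $f_i\colon T_i\to A_i$. A profile $f=(f_1,\ldots,f_n)$ gives her the expected payoff
$$U_i(f)=\int_T u_i\big(f_1(t_1),\ldots,f_n(t_n),t_i\big)\rmd\lambda(t).$$
The profile is a pure strategy equilibrium if $U_i(g_i,f_{-i})\le U_i(f)$ for every player $i$ and each of her pure strategies $g_i$. The subscript $-i$ refers to the other players.

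\section{Relative diffuseness of information}\label{sec-rd}

The remaining assumption rests on a notion from \cite{HSS}.

\begin{defn}\label{defn-ne}
Let $(\Omega,\cS,\eta)$ be a probability space and $\cF$ a sub-$\sigma$-algebra of $\cS$. We call $\cS$ \textbf{nowhere equivalent} to $\cF$ if each $R\in\cS$ with $\eta(R)>0$ has a subset $R_0\in\cS$ such that
$$\eta\big(R_0\,\triangle\,(R\cap H)\big)>0\qquad\text{for all }H\in\cF.$$
\end{defn}

\begin{assum}[RD]
For every $i\in I$, $\cT_i$ is nowhere equivalent to $\cF_i$ under $\lambda_i$.\footnote{He and Sun also take $(T_i,\cT_i,\lambda_i)$ to be atomless and complete. Atomlessness follows from nowhere equivalence (take $H=\emptyset$ and $H=T_i$), and we do not use completeness.}
\end{assum}

For example, (RD) holds if each type is uniformly distributed on the unit square and $\cF_i$ is generated by its first coordinate.

\section{Existence of pure strategy equilibria}\label{sec-exist}

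\begin{thm}\label{thm-exist}
Every game satisfying Assumptions (P$^*$), (I) and (RD) has a pure strategy equilibrium.
\end{thm}

This contains Theorem~1 of \cite{HS}, where the $A_i$ are also assumed uncountable and the $\cF_i$ countably generated.\footnote{We claim no novelty for omitting these hypotheses. In particular, \cite{Otsuka} removes countable generation from the related results on regular conditional distributions of correspondences.} The proof is in Sections~\ref{subsec-lemmas} and~\ref{subsec-proof}. Besides basic measure theory and topology, it uses three textbook results.
\begin{itemize}
\item Every finite game has a mixed strategy equilibrium \citep{Nash}.
\item The closed unit ball of $L^\infty$ of a probability space is weak$^*$ compact, and so any product of such balls is compact (Banach--Alaoglu and Tychonoff).
\item Every nonempty compact metric space is a continuous image of $\{0,1\}^{\bN}$ (Alexandroff--Hausdorff; see \citealp[Theorem~4.18]{Kechris}).
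\end{itemize}

To see what is saved, consider the route through a randomization device, written out from the same starting point. It has five parts:
\begin{enumerate}[(i)]
\item pass from nowhere equivalence to conditional atomlessness, and prove the splitting lemma;
\item split repeatedly to construct a uniform random variable independent of $\cF_i$;
\item represent a mixed strategy as a jointly measurable function of the type and this variable, and verify that the resulting pure strategy has the right conditional distribution and payoffs;
\item topologize the mixed strategies, and prove that they form a compact set on which expected payoffs are jointly continuous;
\item obtain a mixed strategy equilibrium by a fixed-point argument.
\end{enumerate}
We keep the splitting lemma, deriving it straight from Definition~\ref{defn-ne}. We run the recursion in (ii) with the equilibrium probabilities in place of fair coin tosses. Its output is then the equilibrium strategy itself, and (iii) disappears. In (iv), one must show that a limit of transition probabilities is again a transition probability, which calls for a representation or disintegration theorem. A limit of plans is a plan simply because the constraints are closed. One truncation estimate shows both that payoffs depend only on plans and that they do so continuously. For (v), finite games suffice.

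\begin{rmk}
One can show that plans correspond to $\cF_i$-measurable mixed strategies on $\{0,1\}^{\bN}$, by choosing versions and extending measures. The proof never needs this fact. It uses only finite additivity, and only almost everywhere.
\end{rmk}

\section{Undistinguishable purification}\label{sec-puri}

The construction also gives Theorem~2 of \cite{HS}. An $\cF_i$-measurable mixed strategy $g_i$ assigns to each $t_i$ a Borel probability $g_i(t_i,\cdot)$ on $A_i$, with $g_i(\cdot,B)$ being $\cF_i$-measurable for each Borel set $B$. For a profile $g$ of such strategies and $E\in\cF_i$, put
$$U_i^E(g)=\int_T 1_E(t_i)\int_A u_i(a,t_i)\prod_{j\in I}g_j(t_j,\mathrm{d}a_j)\rmd\lambda(t).$$
For a pure profile $f$, define $U_i^E(f)$ as $U_i(f)$ with $1_Eu_i$ in place of $u_i$.

\begin{defn}\label{defn-puri}
A pure profile $f$ is an \textbf{undistinguishable purification} of $g$ if, for every $i\in I$,
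\begin{enumerate}[(a)]
\item $\lambda_i\big(E\cap f_i^{-1}(B)\big)=\int_E g_i(\cdot,B)\rmd\lambda_i$ for all $E\in\cF_i$ and all Borel $B\subseteq A_i$;
\item $U_i^E(f)=U_i^E(g)$ for all $E\in\cF_i$;
\item $f_i(t_i)\in\supp g_i(t_i,\cdot)$ for $\lambda_i$-almost every $t_i$.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm-puri}
Under Assumptions (P$^*$), (I) and (RD), every mixed profile $g$ in which each $g_i$ is $\cF_i$-measurable has an undistinguishable purification.
\end{thm}

The proof, in Section~\ref{subsec-puri}, consists of realizing the plan of each $g_i$.

\section{Concluding remarks}\label{sec-conclusion}

Relative diffuseness enters the argument once: it provides, inside any nonnull event, a nonnull event with at most half the conditional probability. Independence and private values enter only through the formula for truncated payoffs, and they can be relaxed.

Specifically, keep (RD), and suppose that $\lambda$ has a $\otimes_j\cF_j$-measurable density with respect to $\otimes_j\lambda_j$. Let each payoff $u_i\colon A\times T\to\bR$ be $\cB(A)\otimes(\otimes_j\cF_j)$-measurable, continuous in actions, and bounded in absolute value by a $\lambda$-integrable function of $t$. Then a pure strategy equilibrium still exists; Section~\ref{subsec-corr} gives the changes to the proof. We include this to show the reach of the method and not as a new result. For games with interdependent payoffs and information, see \cite{GP} and \cite{HSSZ}.

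\section{Appendix}\label{sec-appen}

\subsection{Splitting events and realizing plans}\label{subsec-lemmas}

In this subsection, $(\Omega,\cS,\eta)$ is a probability space and $\cS$ is nowhere equivalent to its sub-$\sigma$-algebra $\cF$. For $D\in\cS$, write $P(D)=\mathbb{E}[1_D\mid\cF]$. Thus $P(D\cap H)=1_HP(D)$ for $H\in\cF$. Relations between $\cF$-measurable functions are meant almost everywhere.

\begin{lem}\label{lem-split}
Let $D\in\cS$, and let $p$ be an $\cF$-measurable function with $0\le p\le P(D)$. Then $D$ has a subset $E\in\cS$ with $P(E)=p$.
\end{lem}

\begin{proof}
First, every nonnull $R\in\cS$ has a nonnull subset $R'\in\cS$ with $P(R')\le\frac12P(R)$. Indeed, take $R_0$ from Definition~\ref{defn-ne} and put
$$H=\{P(R_0)>\tfrac12P(R)\}\in\cF,\qquad R'=R_0\,\triangle\,(R\cap H).$$
The set $R'$ is nonnull by the choice of $R_0$. It coincides with $R\setminus R_0$ on $H$ and with $R_0$ off $H$, so $P(R')\le\frac12P(R)$.

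Call $E\in\cS$ admissible if $E\subseteq D$ and $P(E)\le p$. Starting from $E_0=\emptyset$, choose an admissible $E_{k+1}\supseteq E_k$ whose measure is within $2^{-k}$ of the supremum over all such sets. By monotone convergence, $E=\bigcup_kE_k$ is admissible. Any admissible $E'\supseteq E$ has $\eta(E')\le\eta(E_{k+1})+2^{-k}$ for all $k$, and hence $\eta(E')=\eta(E)$.

Suppose that $P(E)\ne p$. Then $G=\{p-P(E)>2^{-m}\}\in\cF$ is nonnull for some $m\ge1$. The set $G\cap(D\setminus E)$ is nonnull too, because its conditional probability $1_G\,(P(D)-P(E))$ is positive on $G$. Halving it $m$ times gives a nonnull $R\subseteq D\setminus E$ with $P(R)\le2^{-m}1_G$. Then $E\cup R$ is admissible and has larger measure than $E$, a contradiction.
\end{proof}

Let $C=\{0,1\}^{\bN}$, and let $W$ be the set of finite binary words, including the empty word $\varnothing$. For $w\in W$, the cylinder $[w]\subseteq C$ consists of the sequences that begin with $w$.

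\begin{defn}
A \textbf{plan} is a family $p=(p(w))_{w\in W}$ in $L^\infty(\Omega,\cF,\eta)$ such that
\begin{equation}\label{eq-plan}
p(\varnothing)=1,\qquad 0\le p(w)\le1,\qquad p(w)=p(w0)+p(w1)\qquad(w\in W).
\end{equation}
The plan of a measurable map $f\colon\Omega\to C$ is given by $p^f(w)=P(f^{-1}[w])$.
\end{defn}

Clearly $p^f$ satisfies \eqref{eq-plan}. Give the set of plans the product of the weak$^*$ topologies, so that $p\mapsto\int\phi\,p(w)\rmd\eta$ is continuous for every $w\in W$ and $\phi\in L^1(\Omega,\cF,\eta)$. Each constraint in \eqref{eq-plan} can be tested by integrating over sets in $\cF$, and is therefore closed. Hence the plans form a nonempty, convex and compact set.

\begin{lem}\label{lem-plan}
Every plan is the plan of some $\cS$-measurable map $f\colon\Omega\to C$.
\end{lem}

\begin{proof}
Given a plan $p$, we construct sets $D_w\in\cS$ with $P(D_w)=p(w)$, starting from $D_\varnothing=\Omega$. Once $D_w$ is chosen, Lemma~\ref{lem-split} gives $D_{w0}\subseteq D_w$ with $P(D_{w0})=p(w0)$. Then $D_{w1}=D_w\setminus D_{w0}$ has $P(D_{w1})=p(w1)$ by \eqref{eq-plan}.

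Each $\omega\in\Omega$ lies in $D_w$ for exactly one word $w$ of each length, and these words extend one another. Let $f(\omega)$ be the sequence they spell. Then $f^{-1}[w]=D_w$ for all $w$. The cylinders generate the Borel sets of $C$, so $f$ is measurable, and $p^f=p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-exist}}\label{subsec-proof}

\noindent\emph{Step 1: we may assume that every $A_i$ is $C$.}
Choose continuous surjections $\pi_i\colon C\to A_i$. Identifying $C$ with the middle-thirds set, put $\sigma_i(a_i)=\min\pi_i^{-1}(\{a_i\})$. Then $\pi_i\circ\sigma_i$ is the identity, and $\sigma_i$ is Borel because $\{\sigma_i\le r\}=\pi_i(C\cap[0,r])$ is compact for every $r\in[0,1]$.

The game $\widetilde\Gamma$ with action spaces $C$ and payoffs $\tilde u_i(c,t_i)=u_i(\pi_1(c_1),\ldots,\pi_n(c_n),t_i)$ satisfies the same assumptions. A pure profile $f$ of $\widetilde\Gamma$ has the same payoffs as the profile $(\pi_i\circ f_i)_{i\in I}$ of $\Gamma$. If the former is an equilibrium, so is the latter, since a profitable deviation $g_i$ in $\Gamma$ would give the profitable deviation $\sigma_i\circ g_i$ in $\widetilde\Gamma$.

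\medskip
\noindent\emph{Step 2: payoffs are continuous functions of plans.}
Let $K_i$ be the set of plans on $(T_i,\cF_i,\lambda_i)$, and let $K=\prod_iK_i$. For a pure profile $f$, write $p^f=(p^{f_1},\ldots,p^{f_n})$. By (RD) and Lemma~\ref{lem-plan}, every point of $K$ has this form.

For $a\in A=C^n$, let $a^{(k)}$ be obtained by replacing every digit after the $k$th, in each player's action, by $0$. Put
$$\varepsilon_{i,k}=\int_{T_i}\sup_{a\in A}\big|u_i(a,t_i)-u_i(a^{(k)},t_i)\big|\rmd\lambda_i(t_i).$$
The integrand is measurable, since by continuity the supremum may be taken over a countable dense set. It is at most $2h_i$, and it tends to $0$ because $u_i(\cdot,t_i)$ is uniformly continuous. By dominated convergence, $\varepsilon_{i,k}\to0$ as $k\to\infty$.

For a word $w$, let $\bar w=w000\cdots\in C$. For $p=(p_1,\ldots,p_n)\in K$, define
\begin{equation}\label{eq-Q}
Q_{i,k}(p)=\sum_{w_1,\ldots,w_n\in\{0,1\}^k}\left(\int_{T_i}u_i(\bar w_1,\ldots,\bar w_n,\cdot)\,p_i(w_i)\rmd\lambda_i\right)\prod_{j\ne i}\int_{T_j}p_j(w_j)\rmd\lambda_j.
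\end{equation}
This finite sum is continuous on $K$ and affine in each player's plan. When $p=p^f$, each $p_j(w_j)$, including $p_i(w_i)$, may be replaced by the indicator of $f_j^{-1}[w_j]$, because $u_i(a,\cdot)$ is $\cF_i$-measurable and integrable. By (I), the sum is then player $i$'s expected payoff when the actions prescribed by $f$ are truncated after $k$ digits. Therefore
\begin{equation}\label{eq-est}
\big|U_i(f)-Q_{i,k}(p^f)\big|\le\varepsilon_{i,k}\qquad\text{for every pure profile }f.
\end{equation}
Since $f\mapsto p^f$ is onto, $|Q_{i,k}-Q_{i,l}|\le\varepsilon_{i,k}+\varepsilon_{i,l}$ on all of $K$. So $Q_{i,k}$ converges uniformly to a function $Q_i$ that is continuous on $K$ and affine in each player's plan. By \eqref{eq-est}, $U_i(f)=Q_i(p^f)$.

\medskip
\noindent\emph{Step 3: equilibrium.}
For $i\in I$ and $q\in K_i$, consider the closed set
$$N(i,q)=\{p\in K: Q_i(q,p_{-i})\le Q_i(p)\}.$$
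Take nonempty finite sets $Z_i\subseteq K_i$ for $i\in I$. By Nash's theorem, the finite game with action sets $Z_i$ and payoffs $Q_i$ has a mixed equilibrium $(\alpha_i)_{i\in I}$. Put $p_i=\sum_{q\in Z_i}\alpha_i(q)\,q\in K_i$. As the payoffs are affine in each plan, the equilibrium inequalities say that $p\in N(i,q)$ for all $i\in I$ and $q\in Z_i$.

Thus the sets $N(i,q)$ have the finite intersection property. Since $K$ is compact, they have a common point $p^*$. By Lemma~\ref{lem-plan}, $p^*=p^{f^*}$ for some pure profile $f^*$. For every player $i$ and every pure strategy $g_i$,
$$U_i(g_i,f^*_{-i})=Q_i(p^{g_i},p^*_{-i})\le Q_i(p^*)=U_i(f^*).$$
Hence $f^*$ is a pure strategy equilibrium.\qed

\subsection{Proof of Theorem~\ref{thm-puri}}\label{subsec-puri}

Take $\pi_i$, $\sigma_i$ and $\widetilde\Gamma$ from Step~1, and let $\tilde g_i(t_i,\cdot)$ be the image of $g_i(t_i,\cdot)$ under $\sigma_i$. Its image under $\pi_i$ is $g_i(t_i,\cdot)$ again. The functions $p_i(w)=\tilde g_i(\cdot,[w])$ form a plan. Let $\tilde f_i\colon T_i\to C$ realize this plan by Lemma~\ref{lem-plan}, and put $f_i=\pi_i\circ\tilde f_i$. We check Definition~\ref{defn-puri}.

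(a) Fix $E\in\cF_i$. The finite measures $B\mapsto\lambda_i(E\cap\tilde f_i^{-1}(B))$ and $B\mapsto\int_E\tilde g_i(\cdot,B)\rmd\lambda_i$ on $C$ agree on cylinders, so they are equal. Their images under $\pi_i$ are the two sides of (a).

(b) Fix $E\in\cF_i$, and replace $\tilde u_i$ by $1_E\tilde u_i$. Player $i$'s expected payoffs from $\tilde f$ and $\tilde g$ are now $U_i^E(f)$ and $U_i^E(g)$. Truncating all actions after $k$ digits changes each by at most the number $\varepsilon_{i,k}$ of Step~2. After truncation, both equal the sum \eqref{eq-Q} formed with $1_E\tilde u_i$ and $p$. Hence $|U_i^E(f)-U_i^E(g)|\le2\varepsilon_{i,k}\to0$.

(c) For $O$ in a countable base of $A_i$, let $E_O=\{t_i:g_i(t_i,O)=0\}\in\cF_i$. By (a), $E_O\cap f_i^{-1}(O)$ is null. The union of these countably many sets is the set of $t_i$ for which $f_i(t_i)\notin\supp g_i(t_i,\cdot)$.\qed

\subsection{Correlated types and interdependent payoffs}\label{subsec-corr}

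Under the hypotheses of Section~\ref{sec-conclusion}, only Step~2 changes. Let $\nu=\otimes_j\lambda_j$, and let $\rho$ be the density of $\lambda$. Define $\varepsilon_{i,k}$ by integrating over $(T,\lambda)$, and replace the general term of \eqref{eq-Q} by
$$\int_T\phi(t)\prod_{j\in I}p_j(w_j)(t_j)\rmd\nu(t),\qquad \phi=\rho\,u_i(\bar w_1,\ldots,\bar w_n,\cdot)\in L^1(T,\otimes_j\cF_j,\nu).$$
This term is affine in each plan. Step~2 needs two more facts about it: it is continuous on $K$, and for $p=p^f$ it is unchanged when each $p_j(w_j)$ is replaced by the indicator of $f_j^{-1}[w_j]$.

Both facts hold if $\phi$ is the indicator of a rectangle $H_1\times\cdots\times H_n$ with $H_j\in\cF_j$, since the integrals then factor. Linear combinations of such indicators are dense in $L^1(T,\otimes_j\cF_j,\nu)$. Replacing $\phi$ by $\phi'$ changes either integral by at most $\|\phi-\phi'\|_1$, uniformly in $p$ and $f$. So both facts hold for every $\phi$ in this space, and the rest of the proof applies as written.\qed

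\end{document}
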